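\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ci}{\perp}
\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\sm}{\setminus}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title[Irreducible Pairwise Markov Properties]{Irreducible Pairwise Markov Properties for Marginal AMP Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pe\~na proved that the global Markov property of a marginal AMP (MAMP) chain graph is equivalent, for compositional graphoids, to a pairwise property. We show that his pairwise property can be pruned in polynomial time until nothing more can be removed: One statement remains per missing edge, its conditioning set is a minimal separator, and the equivalence still holds.

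For chain mixed graphs, we prove that separators of minimum cardinality suffice. This gives a pairwise Markov property that is optimal both in the number of its statements and in the size of each of them. It covers undirected graphs, directed acyclic graphs, multivariate regression and LWF chain graphs, and ancestral graphs. We show that no such property exists for some AMP chain graphs. Finally, we prove that one arbitrary separator per separable pair decides whether the model of a MAMP chain graph or chain mixed graph is included in that of another graph. This characterizes Markov equivalence within and across the two families.
\end{abstract}

\maketitle

\section{Introduction}

Marginal AMP (MAMP) chain graphs (CGs) were introduced by \citet{P14} as a common extension of AMP CGs \citep{AMP01} and multivariate regression (MVR) CGs \citep{CW93}. His central result is that all the separations of a MAMP CG can be derived, with the compositional graphoid properties, from a list of separations between pairs of nodes. \citet{LS18} proved the corresponding result for maximal chain mixed graphs (CMGs), which include LWF CGs and maximal ancestral graphs but not AMP CGs. Such a list, or base, tells us what must be tested in order to accept a model. The conditioning sets in these two bases can be far larger than separation requires, which makes the tests unreliable. However, replacing them with smaller separators may destroy the base, even for an undirected cycle of five nodes.

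In this paper, we show how to choose the smaller separators so that the base survives. For MAMP CGs, we obtain bases that have the least possible number of statements and use only minimal separators. For CMGs, we obtain bases that have the least possible number of statements and use only minimum separators.

Section \ref{sec:pre} fixes the notation and states the results that we borrow. Section \ref{sec:cmg} treats CMGs. They come first because we need the undirected case later. Section \ref{sec:mamp} contains the improvement of Pe\~na's theorem, shows that minimal cannot be changed to minimum in it, and applies it to Markov equivalence. Section \ref{sec:dis} compares our results with earlier work. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:pre}

Throughout, $V$ is a finite set, and we write $A$ for the singleton $\{A\}$. An independence model $M$ is a set of statements $X \ci_M Y | Z$ about disjoint subsets of $V$. It always includes the trivial statements, in which $X$ or $Y$ is empty. It is a compositional graphoid if it is closed under the following rules.
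\begin{itemize}
\item Symmetry: $X \ci Y | Z$ gives $Y \ci X | Z$.
\item Decomposition: $X \ci Y \cup W | Z$ gives $X \ci Y | Z$.
\item Weak union: $X \ci Y \cup W | Z$ gives $X \ci Y | Z \cup W$.
\item Contraction: $X \ci Y | Z \cup W$ and $X \ci W | Z$ give $X \ci Y \cup W | Z$.
\item Intersection: $X \ci Y | Z \cup W$ and $X \ci W | Z \cup Y$ give $X \ci Y \cup W | Z$.
\item Composition: $X \ci Y | Z$ and $X \ci W | Z$ give $X \ci Y \cup W | Z$.
\end{itemize}
For instance, the independencies of a regular Gaussian distribution form a compositional graphoid. We identify each statement with its symmetric one. The closure of a set of statements is the smallest compositional graphoid containing it. We call $M$ weakly transitive if, for nodes $A$, $B$ and $C$, the statements $A \ci_M B | Z$ and $A \ci_M B | Z \cup C$ imply $A \ci_M C | Z$ or $C \ci_M B | Z$.

If $A \ci_M B | Z$ for two nodes $A$ and $B$, then the statement is pairwise, the pair is separable, and $Z$ is a separator of it. A separator is \emph{minimal} if none of its proper subsets is a separator of the pair, and \emph{minimum} if no separator of the pair has fewer nodes. A \emph{base} of $M$ is a set of pairwise statements whose closure is $M$. The \emph{trace} of $X \ci Y | Z$ on a set $U$ is the statement $X \cap U \ci Y \cap U | Z \cap U$.

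\begin{lemma}\label{lem:trace}
Let $\cB$ be a base of $M$ and $U \subseteq V$. The trace on $U$ of any statement of $M$ is in the closure of the traces on $U$ of the statements of $\cB$. In particular, $\cB$ has a statement for every separable pair.
\end{lemma}

We call a base \emph{irreducible} if it has exactly one statement for every separable pair and all its conditioning sets are minimal separators. By the lemma, no base has fewer statements than an irreducible one. Moreover, an irreducible base ceases to be a base if nodes are deleted from any of its conditioning sets.

A \emph{weighting} $w$ gives each node a positive rational weight, in such a way that different sets $X$ have different total weights $w(X)$. The words lighter and heavier refer to these totals. The \emph{standard weighting} gives weight $1+2^{-i}$ to the $i$-th node in some enumeration of $V$. Under it, the lightest member of any family of sets has minimum cardinality in the family.

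In order to treat all the graphs together, we use the four types of edges of \citet{LS18}: Directed edges $A \ra B$, bidirected edges $A \leftrightarrow B$, undirected edges $A - B$, and lines. Undirected edges are those of AMP CGs, which these authors draw dotted, whereas lines are those of LWF CGs. A route is a sequence of consecutive edges, in which nodes and edges may be repeated. A path is a route without repeated nodes. The sections of a route are its maximal subroutes made of lines. Thus, in a graph without lines, each occurrence of a node is a section. A section other than the first and the last is a triplex section if both edges flanking it have an arrowhead at it, or if one has and the other is undirected. A route is $Z$-open if all its triplex sections meet $Z$ and none of its other sections does. We write $X \ci_G Y | Z$ if the graph $G$ has no $Z$-open route from $X$ to $Y$, and $I(G)$ for the set of these separations. It is always a compositional graphoid \citep[Theorem 1]{LS18}. Whether a given separation holds is a reachability question, which can be answered in polynomial time.

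We write $pa_G(X)$ for the nodes outside $X$ with a directed edge into $X$, and $ne_G(X)$ for the nodes outside $X$ with an undirected edge to $X$. The subgraph induced by $X$ is $G_X$. A route is \emph{forward} if each of its edges is a line or a directed edge traversed from tail to head. The set $An_G(X)$ consists of $X$ and the nodes with a forward route to $X$. Note that forward routes use no undirected edges. We drop the subscript $G$ when no confusion can arise.

A CMG is a graph without undirected edges in which no closed forward route contains a directed edge. Its model is weakly transitive \citep[Proposition 2]{S17}. An undirected graph has the same model as the CMG obtained by turning its edges into lines, namely ordinary separation.

A route is descending if each of its edges is undirected, bidirected, or directed and traversed from tail to head. The set $de_G(A)$ consists of the nodes other than $A$ reached from $A$ by descending routes. A MAMP CG is a graph without lines and with at most one edge between two nodes, such that
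\begin{itemize}
\item[{\bf C1}.] no closed descending route contains a directed edge,
\item[{\bf C2}.] the ends of a bidirected edge are never joined by a path of undirected edges, and
\item[{\bf C3}.] the set $ne_G(A)$ is complete whenever $A$ is an end of a bidirected edge.
\end{itemize}
Its connectivity components are the components left after deleting the directed edges. Its undirected components are those left after deleting also the bidirected edges. For a MAMP CG, $I(G)$ is the model that Pe\~na defined with paths \citep[Lemma 3]{LS18}, and it is weakly transitive \citep[Corollary 3]{P14}.

The result that we improve is the following \citep[Theorems 5 and 6]{P14}. For any MAMP CG $G$, a base of $I(G)$ is obtained by taking, for all the ordered pairs of non-adjacent nodes $A$ and $B$,
\begin{itemize}
\item[{\bf P1}.] $A \ci B | pa(A)$, if $B \notin de(A)$ or if $A$ and $B$ lie in different undirected components of one connectivity component, and
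\item[{\bf P2}.] $A \ci B | ne(A) \cup pa(A \cup ne(A))$, if $A$ and $B$ lie in the same undirected component.
\end{itemize}
We refer to it as Pe\~na's base. We also use the theorem of Pearl and Paz \citep[Theorem 3.7]{L96}: If $H$ is an undirected graph over $W$, and a compositional graphoid contains $A \ci B | W \sm \{A,B\}$ for all non-adjacent $A$ and $B$, then it contains $I(H)$.

\section{Minimum Bases for CMGs}\label{sec:cmg}

\citet[Theorem 4]{LS18} show that the statements $A \ci B | An(\{A,B\}) \sm \{A,B\}$, for non-adjacent $A$ and $B$, form a base for every maximal CMG, i.e. every CMG whose non-adjacent pairs are separable. The next theorem replaces these conditioning sets with the lightest possible ones.

\begin{theorem}\label{the:cmg}
Let $G$ be a CMG and $w$ a weighting. For every separable pair, let $Z_{AB}$ be its lightest separator. Then, the statements $A \ci B | Z_{AB}$ form an irreducible base of $I(G)$, which can be computed in polynomial time. Moreover, every separation $X \ci_G Y | Z$ is in the closure of those statements of the base that have $w(Z_{AB}) \leq w(Z)$.
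\end{theorem}

The standard weighting gives the following.

\begin{corollary}\label{cor:cmg}
Every CMG has an irreducible base whose conditioning sets are all minimum separators. For every $k$, the statements of this base with at most $k$ conditioning nodes imply all the separations with at most $k$ conditioning nodes.
\end{corollary}

This base is optimal for all the pairs at once. By Lemma \ref{lem:trace}, any other base has a statement for each of the same pairs, and its conditioning set cannot be smaller. The saving can be arbitrarily large.

\begin{example}\label{exa:gain}
Consider the directed acyclic graph (DAG) with the edges $A \ra C \ra B$ and $A \ra D_i \ra E \ra F_i \ra B$ for $1 \leq i \leq m$, where $m \geq 2$. For the pair $A,B$, the base of Lauritzen and Sadeghi conditions on $2m+2$ nodes, and Pe\~na's base on $m+1$ nodes. The base in Corollary \ref{cor:cmg} conditions on $\{C,E\}$.
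\end{example}

The weighting breaks ties between minimum separators in the same way for all the pairs. Some such coordination is necessary.

\begin{example}\label{exa:cycle}
Consider the cycle $V_1 - V_2 - V_3 - V_4 - V_5 - V_1$ and the five statements
\[
V_i \ci V_{i+2} | \{V_{i+1}, V_{i+3}\},
\]
with indices modulo 5. There is one per missing edge, and each uses a minimum separator. Those with $V_1$ on one side are $V_1 \ci V_3 | \{V_2,V_4\}$ and $V_1 \ci V_4 | \{V_2,V_5\}$. Contraction, intersection or composition could combine them only if their conditioning sets agreed outside $\{V_3,V_4\}$, and they do not. By rotation, the closure contains only the five statements and the trivial ones. It misses $V_1 \ci V_3 | \{V_2,V_5\}$, so the statements are not a base.
\end{example}

\section{Irreducible Bases for MAMP CGs}\label{sec:mamp}

We now turn to MAMP CGs. We first describe a large family of bases, and then pick irreducible members of it.

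Let $A$ and $B$ be non-adjacent nodes of a MAMP CG $G$. Let $U_{AB}$ be the undirected component containing both of them if there is one, and let $U_{AB}=\emptyset$ otherwise. The \emph{core} of a separator $Z$ of $A$ and $B$ is $T=Z \cap U_{AB}$. When $U=U_{AB}$ is not empty, $G_U$ is an undirected graph by C1 and C2. In that case, $T$ separates $A$ and $B$ in $G_U$, since an undirected path avoiding $Z$ is $Z$-open. We call $Z$ \emph{admissible} if
\[
pa(T) \subseteq Z \subseteq An(\{A,B\} \cup T).
\]

\begin{theorem}\label{the:reduction}
Let $G$ be a MAMP CG. Let $\cB$ be a set of pairwise separations of $G$ with admissible separators, at least one for every non-adjacent pair. Assume that every node $B$ satisfies one of the following conditions, where $A$ ranges over $An(B) \sm (B \cup pa(B))$.
\begin{itemize}
\item[(i)] $\cB$ contains all the statements $A \ci B | pa(B)$.
\item[(ii)] For some weighting $w_B$, $\cB$ contains all the statements $A \ci B | Z$ in which $Z$ is the lightest separator of $A$ and $B$ contained in $An(B)$.
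\end{itemize}
Then, $\cB$ is a base of $I(G)$ iff, for every undirected component $U$, the non-trivial traces of $\cB$ on $U$ form a base of $I(G_U)$. The ``only if'' part holds for every set $\cB$ of pairwise separations of $G$.
\end{theorem}

Pe\~na's base is one member of this family, with (i) at every node and cores $ne(A)$. The theorem leaves much freedom. In particular, any admissible separator may be used for two nodes in different undirected components with no directed path between them. This freedom yields our main result.

\begin{theorem}\label{the:main}
Every MAMP CG has an irreducible base. Specifically, each of the following can be computed in polynomial time.
\begin{itemize}
\item[(a)] An irreducible base obtained from Pe\~na's base by deleting statements and deleting nodes from conditioning sets.
\item[(b)] An irreducible base in which, for every statement $A \ci B | Z$ with core $T$, no separator of $A$ and $B$ has a core with fewer nodes than $T$, and no separator contained in $An(\{A,B\} \cup T)$ has fewer nodes than $Z$.
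\end{itemize}
\end{theorem}

Thus, a regular Gaussian distribution satisfies the global Markov property of a MAMP CG iff one partial correlation vanishes for every missing edge, given the minimal separator that the theorem provides.

For MVR CGs, and for any other MAMP CG that has the same model as some CMG, Corollary \ref{cor:cmg} even provides minimum separators. This cannot be achieved in general, however the ties are broken.

\begin{theorem}\label{the:sharp}
There is an AMP CG with 15 nodes that has no base consisting of statements with minimum separators. Moreover, finding a minimum separator of two nodes in an AMP CG is NP-hard.
\end{theorem}

\subsection{Markov Equivalence}

Example \ref{exa:cycle} shows that the choice of separators matters when a graph is compared with a general compositional graphoid. It does not matter when the graph is compared with another graph. For a graph $H$ over a disjoint union $V \cup L \cup S$, let $[I(H)]_L^S$ be the set of statements $X \ci Y | Z$ over $V$ such that $X \ci_H Y | Z \cup S$. This is the model of $H$ with $L$ marginalized out and $S$ conditioned on.

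\begin{theorem}\label{the:inclusion}
Let $G$ be a MAMP CG or a CMG over $V$, and choose any one separator $Z_{AB}$ for every separable pair. Let $H$ be any graph over $V \cup L \cup S$ with the four types of edges, possibly with cycles. Then, $I(G) \subseteq [I(H)]_L^S$ iff all the statements $A \ci B | Z_{AB}$ are in $[I(H)]_L^S$.
\end{theorem}

Two graphs with the same model are called Markov equivalent. Applying the theorem in both directions gives the following.

\begin{corollary}\label{cor:equivalence}
Let each of $G$ and $H$ be a MAMP CG or a CMG over $V$. They are Markov equivalent iff every pair that is separable in one of them has a separator common to both.
\end{corollary}

\section{Discussion}\label{sec:dis}

We have shown that the equivalence of the pairwise and global Markov properties for MAMP CGs holds with one minimal separator per missing edge. Minimum separators suffice for CMGs but not for AMP CGs. Note that we build on Pe\~na's theorem, since the last step in the proof of Theorem \ref{the:reduction} derives his base from ours. Note also that we do not claim that the bases in Theorem \ref{the:main} minimize the total size of the conditioning sets.

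The idea of shrinking the conditioning sets of a base is due, as far as we know, to \citet{PM99}. They consider vanishing partial correlations in DAGs, and allow the parents of $B$ to be replaced with any separator of $A$ and $B$ whose nodes are closer to $B$ than $A$ is. \citet[Section 4]{ZLT19} apply separator algorithms to the same problem of testing a DAG. The distance condition may exclude every minimum separator. In Example \ref{exa:gain}, it forces all the $m+1$ parents of $B$ into the conditioning set. We are not aware of an earlier version of Corollary \ref{cor:cmg}, even for DAGs or undirected graphs.

Other works reduce Markov properties in other ways. \citet{KT09} use composition to shorten the local Markov property of graphs with directed and bidirected edges. \citet{SW16} prove that four pairwise properties for regression graphs are equivalent under the compositional graphoid properties. Neither work uses minimum separators. \citet{M09} relates the size of separators to the order of the independencies needed to recover an undirected graph, but assumes faithfulness, which we do not. Algorithms for finding small separators are given by \citet{AC96} for DAGs, by \citet{ZLT19} for ancestral graphs, and by \citet{JVJ20} for AMP CGs. Our reduction of the computations to minimum cuts follows the first two of these works. Our contribution is to prove that the separators so found form a base.

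Finally, Markov equivalence was characterized for two MAMP CGs by \citet[Theorem 7]{P14}, in terms of adjacencies and triplexes. \citet{MS26} characterize it for two separable graphs with lines, directed and bidirected edges. For two DAGs or two ancestral graphs, Corollary \ref{cor:equivalence} is close to the fact that the PC and FCI algorithms record a single separator per pair \citep{SGS00}. Theorem \ref{the:inclusion} complements these results in that it deals with inclusion, puts no constraint on the second graph, and allows graphs from different families to be compared.

\section*{Appendix: Proofs}

\begin{proof}[{\bf Proof of Lemma \ref{lem:trace}}]
Let $N$ be the closure of the traces of $\cB$. Intersecting all the sets in an instance of a rule with $U$ gives an instance of the same rule. Hence, the statements whose trace is in $N$ form a compositional graphoid. It contains $\cB$ and, thus, $M$. For the last claim, take $U=\{A,B\}$. If $\cB$ had no statement for this pair, then $N$ would contain only trivial statements, and the pair would not be separable.
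\end{proof}

For $W \subseteq V$, let $G^W$ be the undirected graph over $W$ in which $A$ and $B$ are non-adjacent iff $A \ci_G B | W \sm \{A,B\}$. It can be computed in polynomial time, and $I(G^W) \subseteq I(G)$ by the theorem of Pearl and Paz. The next lemma is a form of the familiar moralization criterion \citep{L96,RS02}.

\begin{lemma}\label{lem:split}
Let $G$ be any graph, and let $\{A,B\} \cup Z \subseteq W \subseteq An(\{A,B\} \cup Z)$. If $A \ci_G B | Z$, then $W \sm Z$ can be partitioned into $X \ni A$ and $Y \ni B$ with $X \ci_G Y | Z$. Consequently, $Z$ separates $A$ and $B$ in $G$ iff it does in $G^W$.
\end{lemma}

\begin{proof}
Suppose that $X \ci_G Y | Z$ with $A \in X$ and $B \in Y$, and let $C \in W \sm (X \cup Y \cup Z)$. We show that $X \ci_G C | Z$ or $C \ci_G Y | Z$. Then, $C$ can be added to one side by composition, and repeating this gives the partition.

Otherwise, there are $Z$-open routes $\rho_1$ from $X$ to $C$ and $\rho_2$ from $C$ to $Y$. Their concatenation is not $Z$-open. So the section where they are joined, which avoids $Z$, is a triplex section. Let $\pi$ be a shortest forward route from $C$ to $X \cup Y \cup Z$. If $\pi$ ends in $Y$, then $\rho_1$ followed by $\pi$ is $Z$-open, because the sections from $C$ onwards avoid $Z$ and none of them is a triplex section. The case where $\pi$ ends in $X$ is symmetric. If $\pi$ ends in $Z$, then concatenate $\rho_1$, $\pi$, the reverse of $\pi$, and $\rho_2$. The section containing the end of $\pi$ is a triplex section: It is the enlarged joining section if $\pi$ has only lines, and it is flanked by two copies of the last directed edge of $\pi$ otherwise. The other new sections avoid $Z$ and are flanked by a tail of a directed edge. So this route is $Z$-open. Every case contradicts $X \ci_G Y | Z$.

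By weak union, $G^W$ has no edge between the two parts of the partition. This and $I(G^W) \subseteq I(G)$ give the last claim.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $N$ be a compositional graphoid, let $X$, $Y$ and $Z$ be disjoint, and let $X_0 \subseteq X$ and $Y_0 \subseteq Y$. Assume that
\begin{itemize}
\item[(a)] $C \ci_N Y | Z \cup (X \sm C)$ for all $C \in X \sm X_0$,
\item[(b)] $X \ci_N D | Z \cup (Y \sm D)$ for all $D \in Y \sm Y_0$, and
\item[(c)] $C \ci_N D | Z$ for all $C \in X_0$ and $D \in Y_0$.
\end{itemize}
Then, $X \ci_N Y | Z$.
\end{lemma}

\begin{proof}
We derive the following statements in turn.
\begin{enumerate}
\item $X \sm X_0 \ci_N Y | Z \cup X_0$, by repeated intersection on (a).
\item $X \ci_N Y \sm Y_0 | Z \cup Y_0$, by repeated intersection on (b).
\item $X_0 \ci_N Y_0 | Z$, by repeated composition on (c).
\item $X \ci_N Y_0 | Z$, by decomposition on (1) and contraction with (3).
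\item $X \ci_N Y | Z$, by contraction on (2) and (4).\qedhere
\end{enumerate}
\end{proof}

The following is the downward stability of \citet{S17}, in the form that we need.

\begin{lemma}\label{lem:down}
If $Z$ is a separator of $A$ and $B$ in a CMG and $Z \not\subseteq An(\{A,B\})$, then $Z \sm C$ is a separator for some $C \in Z$.
\end{lemma}

\begin{proof}
Write $C \prec D$ if some forward route from $C$ to $D$ contains a directed edge. This is a strict partial order. Let $C$ be $\prec$-maximal in $Z \sm An(\{A,B\})$. Then, $C \prec D$ holds for no $D \in Z$. Suppose that a route between $A$ and $B$ is $(Z \sm C)$-open. As it is not $Z$-open, $C$ lies in a non-triplex section. In a CMG, such a section is at an end of the route or is flanked by a directed edge pointing away from it. Following the route from $C$ in that direction, we obtain a forward route that reaches $A$, $B$ or a triplex section. Hence, $C \in An(\{A,B\})$ or $C \prec D$ for some $D \in Z$, a contradiction.
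\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:cmg}}]
Lightest separators are minimal. By Lemmas \ref{lem:split} and \ref{lem:down}, $Z_{AB}$ is the lightest vertex cut between $A$ and $B$ in $G^W$ with $W=An(\{A,B\})$. So it can be found by a maximum flow computation.

Fix $t$, and let $N \subseteq I(G)$ be the closure of the statements $A \ci B | Z_{AB}$ with $w(Z_{AB}) \leq t$. By composition, it suffices to show that $N$ contains every pairwise separation $A \ci_G B | Z$ with $w(Z) \leq t$. Suppose not. Take a counterexample with $Z$ as light as possible and, subject to that, with $W=An(\{A,B\})$ as small as possible. By composition, $N$ contains every separation of $G$ whose conditioning set is lighter than $Z$.

Suppose that $Z \sm C$ is a separator of $A$ and $B$ for some $C \in Z$. By weak transitivity, we may assume that $A \ci_G C | Z \sm C$. Both statements are in $N$, so composition and weak union give $A \ci_N B | Z$, a contradiction. Thus, $Z \subseteq W$ by Lemma \ref{lem:down}, and $Z$ separates $A$ and $B$ in $H=G^W$ by Lemma \ref{lem:split}.

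Let $X$ and $Y$ be the components of $H_{W \sm Z}$ containing $A$ and $B$. Call $C \in X$ \emph{loose} if some $R \subseteq Z \cup (X \sm C)$ that is lighter than $Z$ separates $C$ from $Y$ in $H$. Define the loose nodes of $Y$ symmetrically. Let $X_0$ and $Y_0$ consist of the nodes of $X$ and $Y$ that are not loose. We check the conditions of Lemma \ref{lem:glue}, which gives $X \ci_N Y | Z$ and, thus, a contradiction.

\emph{Conditions (a) and (b).} Let $C \in X$ be loose due to $R$, and let $P$ be the component of $H_{W \sm R}$ containing $C$. Then, $P \ci W \sm (P \cup R) | R$ holds in $H$ and hence in $G$. It is in $N$ because $R$ is lighter than $Z$. Since $Y \subseteq W \sm (P \cup R)$, weak union and decomposition give (a). Condition (b) is symmetric.

\emph{Condition (c).} Let $C \in X_0$ and $D \in Y_0$. Then, $C \ci D | Z$ holds in $H$ and hence in $G$. If $An(\{C,D\})$ is a proper subset of $W$, then the statement is in $N$ by the choice of the counterexample. So let $An(\{C,D\})=W$, and put $Z'=Z_{CD}$. If $Z'=Z$, then the statement is one of those generating $N$. We rule out the remaining case $w(Z')<w(Z)$ with the usual uncrossing argument for cuts. By Lemmas \ref{lem:split} and \ref{lem:down}, $Z'$ is contained in $W$ and separates $C$ and $D$ in $H$. Let $P$ and $Q$ be the components of $H_{W \sm Z'}$ containing $C$ and $D$, and let
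\[
R=(Z' \cap (X \cup Z)) \cup (Z \cap P), \qquad R'=(Z' \cap (Y \cup Z)) \cup (Z \cap Q).
\]
Any path in $H$ from $C$ to $Y$ meets $Z$, and it stays in $X \cup Z$ up to its first node in $Z$. This initial segment meets $Z'$ or ends in $Z \cap P$. Hence, $R \subseteq Z \cup (X \sm C)$ separates $C$ from $Y$. Likewise, $R' \subseteq Z \cup (Y \sm D)$ separates $D$ from $X$. Since $R \cup R' \subseteq Z \cup Z'$ and $R \cap R' = Z \cap Z'$,
\[
w(R)+w(R') \leq w(Z)+w(Z') < 2w(Z).
\]
So $C$ or $D$ is loose, contrary to their choice.
\end{proof}

\begin{lemma}\label{lem:parents}
Let $K$ be a connectivity component of a MAMP CG, and let $pa(K) \subseteq E \subseteq V \sm K$. Let $N$ be a compositional graphoid such that $B \ci_N E \sm pa(B) | pa(B)$ for all $B \in K$.
\begin{itemize}
\item[(a)] If $X \subseteq K$ and $pa(X) \subseteq Q \subseteq E$, then $X \ci_N E \sm Q | Q$.
\item[(b)] If $A,B \in K$, $T \subseteq K \sm \{A,B\}$ and $pa(A \cup T) \subseteq Q \subseteq E$, then $A \ci_N B | T \cup Q$ iff $A \ci_N B | T \cup E$.
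\end{itemize}
\end{lemma}

\begin{proof}
By C1, no directed edge joins two nodes of $K$. So weak union gives $B \ci_N E \sm Q | Q$ for all $B \in X$, and composition gives (a). In (b), apply (a) to $A \cup T$ and use weak union to obtain $A \ci_N E \sm Q | T \cup Q$. The ``only if'' part now follows by composition and weak union, and the ``if'' part by contraction and decomposition.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:reduction}}]
We start with the ``only if'' part. As noted before the theorem, the traces of $\cB$ on $U$ are separations of $G_U$. By Lemma \ref{lem:trace}, their closure contains the traces of the statements P2. These include $A \ci B | ne(A)$ for all non-adjacent $A,B \in U$, i.e. Pe\~na's base of $I(G_U)$.

For the ``if'' part, let $N \subseteq I(G)$ be the closure of $\cB$. We use induction on the number of connectivity components, the empty graph being trivial. By C1, there is a component $K$ that no directed edge leaves. Let $E=V \sm K$. If $Z \subseteq E$, then no $Z$-open route between nodes of $E$ enters $K$, because its first node in $K$ would be a triplex section. Hence, $I(G_E)$ consists of the separations of $G$ that involve only nodes of $E$. The statements of $\cB$ for pairs in $E$ satisfy the assumptions of the theorem for the MAMP CG $G_E$. The induction hypothesis thus gives the first of the following facts.
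\begin{itemize}
\item[{\bf F1}.] Every separation of $G$ that involves only nodes of $E$ is in $N$.
\item[{\bf F2}.] Let $B \in K$ and $pa(B) \subseteq F \subseteq E$, with $B \ci_N F \sm pa(B) | pa(B)$. Then, every separation $C \ci_G B | Z$ with $C \cup Z \subseteq F$ is in $N$.
\end{itemize}
To prove F2, note that $C \notin pa(B)$. Moreover, $C \ci_G pa(B) \sm Z | Z$, because a $Z$-open route from $C$ to a node in $pa(B) \sm Z$ could be extended to $B$. This statement is in $N$ by F1. Weak union and decomposition give $C \ci_N B | Z \cup pa(B)$, and F2 follows by contraction and decomposition.

\medskip
{\bf Part 1.} We show that $B \ci_N E \sm pa(B) | pa(B)$ for every $B \in K$. By composition, it suffices to show that $A \ci_N B | pa(B)$ for every $A \in E \sm pa(B)$.

Consider first the nodes $A$ in $W=An(B)$. Under (i), there is nothing to prove. Under (ii), let $H=G^W$, and note that $W \sm B \subseteq E$. By P1, composition and weak union, $ne_H(B)=pa(B)$. Any two parents $C$ and $D$ of $B$ are adjacent in $H$, due to the route $C \ra B \la D$. Now, take two non-adjacent nodes of $H$ and their lightest separator in $H$ under $w_B$. If neither node is $B$, then the separator does not contain $B$, because any path through $B$ can be shortened to avoid it. So the corresponding statement is in $N$ by F1. If one node is $B$, then Lemma \ref{lem:split} shows that the separators of the pair in $H$ are its separators in $G$ that are contained in $W$. So the corresponding statement is in $\cB$ by (ii). Theorem \ref{the:cmg} applied to $H$ now gives $I(H) \subseteq N$, which includes the required statements.

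Next, take the nodes $A \in E \sm W$ in an order where every node comes after its parents. Let $F=An(\{A,B\}) \sm \{A,B\}$. Then, $pa(B) \subseteq F \subseteq E$, and all the nodes in $F \sm pa(B)$ have already been treated. So $B \ci_N F \sm pa(B) | pa(B)$ by composition. The nodes $A$ and $B$ are non-adjacent, so $\cB$ has a statement $A \ci B | Z$, and $Z \subseteq F$ by admissibility. By Lemma \ref{lem:split}, $An(\{A,B\}) \sm Z$ splits into $X \ni A$ and $Y \ni B$ with $X \ci_G Y | Z$. For all $C \in X$ and $D \in Y$, the statement $C \ci D | Z$ is in $N$. This follows from F1 if $D \neq B$, from F2 if $D=B$ and $C \neq A$, and from $\cB \subseteq N$ otherwise. Composition and weak union give $A \ci_N B | F$. Contraction and decomposition then give $A \ci_N B | pa(B)$.

From now on, we may use Lemma \ref{lem:parents}, as well as F2 with $F=E$.

\medskip
{\bf Part 2.} Let $A \ci B | Z$ be a statement of $\cB$ with $A,B \in K$ and core $T$. We show that $A \ci_N B | T \cup E$.

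Let $W=An(\{A,B\} \cup T)$ and $Z_0=Z \sm T$. Then, $W \cap K=\{A,B\} \cup T$, and $pa(T) \subseteq Z_0 \subseteq E$ by admissibility. By Lemma \ref{lem:split}, $W \sm Z$ splits into $X \ni A$ and $Y \ni B$ with $X \ci_G Y | Z$. Take $C \in X$ and $D \in Y$ with $(C,D) \neq (A,B)$. At least one of them is in $E$ and, by symmetry, we may assume that $C$ is. Then,
\begin{enumerate}
\item $C \ci_N T | Z_0$ by Lemma \ref{lem:parents}(a), and so this statement also holds in $G$,
\item $C \ci_G D | Z_0$ by contraction on $C \ci_G D | Z$ and (1), and decomposition,
\item $C \ci_N D | Z_0$ by F1 if $D \in E$ and by F2 if $D \in K$, and
\item $C \ci_N D | Z$ by composition on (1) and (3), and weak union.
\end{enumerate}
Since $A \ci_N B | Z$ too, composition gives $X \ci_N Y | Z$. Weak union gives $A \ci_N B | T \cup (W \cap E)$, and Lemma \ref{lem:parents}(b) gives the claim.

\medskip
{\bf Part 3.} We show that $N$ contains Pe\~na's base and, thus, $I(G)$. Consider one of its statements, for the ordered pair $A,B$.

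If both nodes are in $E$, then F1 applies. If exactly one is, then the conditioning set is $pa(A) \subseteq E$ and F2 applies. If they lie in different undirected components of $K$, then Part 2 gives $A \ci_N B | E$, and Lemma \ref{lem:parents}(b) gives $A \ci_N B | pa(A)$.

Finally, let them lie in the same undirected component $U \subseteq K$. The statements $X \ci Y | T$ over $U$ such that $X \ci_N Y | T \cup E$ form a compositional graphoid. By Part 2, it contains the traces of $\cB$ on $U$ and, thus, it contains $I(G_U)$. In particular, $A \ci_N B | ne(A) \cup E$. Lemma \ref{lem:parents}(b) turns this into the statement P2.
\end{proof}

\begin{lemma}\label{lem:close}
Every undirected graph has an irreducible base, computable in polynomial time, in which the conditioning set for $A$ and $B$ is contained in $ne(A)$ or in $ne(B)$.
\end{lemma}

\begin{proof}
Let $V$ be the node set and fix the standard weighting. For non-adjacent $A$ and $B$, let $K(A,B)$ be the component containing $B$ after deleting $A \cup ne(A)$. Then, $ne(K(A,B))$ is contained in $ne(A)$ and separates $A$ and $B$. It is a minimal separator, because each of its nodes is adjacent to $A$ and to the connected set $K(A,B)$. The sets $K(A,B)$ and $K(B,A)$ differ, as only the second contains $A$. We select the statement $A \ci B | ne(K(A,B))$ when $K(A,B)$ is heavier than $K(B,A)$. This selects one statement per missing edge. Let $N$ be their closure. We show that every set $Y$ of the form $K(A,B)$ satisfies
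\[
Y \ci_N V \sm (Y \cup ne(Y)) | ne(Y).
\]
The lemma then follows by weak union and the theorem of Pearl and Paz.

We may assume by induction that the claim holds for all such sets that are heavier than $Y$. Let $Z=ne(Y)$. By composition, it suffices to prove $X \ci_N Y | Z$ for every component $X \neq Y$ left after deleting $Z$. Let $C \in X$ and $D \in Y$. The set $K(C,D)$ contains $Y$ and does not depend on $D$, so we denote it by $K_C$. Likewise, $K(D,C)$ contains $X$ and does not depend on $C$, so we denote it by $K_D$. Let $X_0$ consist of the $C$ with $K_C=Y$, and let $Y_0$ consist of the $D$ with $K_D$ lighter than $Y$. We check the conditions of Lemma \ref{lem:glue}.

If $C \notin X_0$, then $K_C$ is heavier than $Y$, so the claim holds for $K_C$. We have $Y \subseteq K_C$, $C \notin K_C \cup ne(K_C)$ and $ne(K_C) \subseteq ne(C) \subseteq Z \cup (X \sm C)$. So weak union and decomposition give (a). If $D \notin Y_0$, then $K_D$ is heavier than $Y$ because $K_D \neq Y$, and (b) follows in the same way. If $C \in X_0$ and $D \in Y_0$, then $K(C,D)=Y$ is heavier than $K(D,C)$. So $C \ci D | Z$ was selected, which gives (c).
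\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:main}}]
Let $A$ and $B$ be non-adjacent. If $U=U_{AB}$ is not empty, let $T$ be a minimal separator of $A$ and $B$ in $G_U$. Otherwise, let $T=\emptyset$. Put $W=An(\{A,B\} \cup T)$. We begin with three observations.

First, every separator $Z \subseteq W$ is admissible and has core $T$. This is clear if $U=\emptyset$. Otherwise, $W \cap U=\{A,B\} \cup T$ by C1. So the core of $Z$ is a subset of $T$ that separates $A$ and $B$ in $G_U$, and it equals $T$ by minimality. Also by minimality, for every $C \in T$ there is a path in $G_U$ from $A$ to $B$ that meets $T$ only in $C$. If $C$ had a parent $D \notin Z$, then replacing $C$ with $C \la D \ra C$ would give a $Z$-open route. Hence, $pa(T) \subseteq Z$.

Second, $W$ contains a separator. If $U=\emptyset$, then P1 applies to the pair in at least one order, and provides $pa(A)$ or $pa(B)$. If $U \neq \emptyset$, then $T \cup pa(A \cup T)$ is a separator. Indeed, let $E=V \sm (A \cup de(A))$. By C1, P1 and composition, Lemma \ref{lem:parents} applies to $I(G)$, $E$ and the connectivity component of $A$. By its part (b) and P2, $C \ci_G D | ne(C) \cup E$ for all non-adjacent $C,D \in U$. That is, Pe\~na's base of $I(G_U)$ holds in $G$ when $E$ is added to the conditioning sets. Then, so does all of $I(G_U)$. In particular, $A \ci_G B | T \cup E$, and Lemma \ref{lem:parents}(b) gives $A \ci_G B | T \cup pa(A \cup T)$.

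Third, let $R \subseteq W$ be a set that contains a separator. The lightest separator contained in $R$ is minimal. By the first observation and Lemma \ref{lem:split}, it is the lightest set $Z$ with $T \subseteq Z \subseteq R$ that separates $A$ and $B$ in $G^W$. So it can be found by a maximum flow computation.

We now construct the two bases, using the standard weighting $w$.

For (b), let $T$ be the lightest separator in $G_U$ when $U \neq \emptyset$. For every pair, take the lightest separator contained in $W$. Every node satisfies condition (ii) of Theorem \ref{the:reduction} with $w_B=w$. The traces on each undirected component form a base by Theorem \ref{the:cmg}. So we obtain a base by Theorem \ref{the:reduction}, and it is irreducible. The core of any separator separates the pair in $G_U$ when $U \neq \emptyset$, so it has at least $|T|$ nodes. The other claim in (b) holds by construction.

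For (a), take the sets $T$ from the bases that Lemma \ref{lem:close} gives for the graphs $G_U$. If $U \neq \emptyset$, name the pair so that $T \subseteq ne(A)$, and let $R=T \cup pa(A \cup T)$. This is a subset of the conditioning set in P2. If $U=\emptyset$, let $R$ be the conditioning set of a statement P1 for the pair. In both cases, take the lightest separator contained in $R$. When $A \in An(B)$, the only choice is $R=pa(B)$. Let $w_B$ be obtained from $w$ by adding $2|V|$ to the weight of every node outside $pa(B)$. This is a weighting, since the fractional part of a total weight still determines the set. Under $w_B$, the lightest separator contained in $An(B)$ is a subset of $pa(B)$ and, thus, it is the one that we took. So condition (ii) holds at every node, and Theorem \ref{the:reduction} again shows that we obtain an irreducible base.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:sharp}}]
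We use two remarks about AMP CGs. First, if $Z$ separates $A$ and $B$, then every undirected path between them has an inner node $C$ with $C \cup pa(C) \subseteq Z$. Otherwise, replacing each inner node $C \in Z$ with $C \la D \ra C$, for some $D \notin Z$, gives a $Z$-open route. Second, a $Z$-open route cannot arrive at a node $C$ with $C \cup pa(C) \subseteq Z$ by an undirected edge. It would have to continue to a parent of $C$, which would be a non-triplex section in $Z$.

Let $G$ have the nodes $V_i$, $P_i$ and $Q_i$, with indices modulo 5, and the edges
\[
V_i - V_{i+1}, \qquad P_i \ra V_i, \qquad P_i \ra V_{i+3}, \qquad P_i \ra Q_i \ra V_{i+2}.
\]
This is an AMP CG with $pa(V_i)=\{P_i,P_{i+2},Q_{i+3}\}$. Every separator of $V_1$ and $V_3$ contains
\begin{itemize}
\item $V_2$, $P_2$, $P_4$ and $Q_5$, due to the path $V_1 - V_2 - V_3$,
\item $P_3$, due to the path $V_1 \la P_3 \ra V_3$,
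\item $P_1$ or $Q_1$, due to the path $V_1 \la P_1 \ra Q_1 \ra V_3$, and
\item $\{V_4,P_1,Q_2\}$ or $\{V_5,P_5,Q_3\}$, due to the path $V_1 - V_5 - V_4 - V_3$.
\end{itemize}
Hence, the only candidate with fewer than nine nodes is
\[
Z=\{V_2,V_4,P_1,P_2,P_3,P_4,Q_2,Q_5\}.
\]
This set is a separator. Indeed, consider a $Z$-open route from $V_1$ to $V_3$, which we may assume does not return to $V_1$. It cannot start with $V_1 \la P_1$ or $V_1 \la P_3$. If it starts with $V_1 \la Q_4$, then it must continue to $P_4 \in Z$, where it is blocked. If it starts with $V_1 - V_5$, then it must continue to $V_4$, because $V_5 \notin Z$. This and the start $V_1 - V_2$ are excluded by the second remark.

So $Z$ is the only minimum separator of $V_1$ and $V_3$. Consider any set of pairwise separations of $G$ with minimum separators. By rotation, its non-trivial traces on $\{V_1,\ldots,V_5\}$ are among the five statements in Example \ref{exa:cycle}. By the ``only if'' part of Theorem \ref{the:reduction}, the set is not a base.

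For the hardness, we reduce from minimum vertex cover in a graph $F$. Form an AMP CG from the nodes of $F$ and two new nodes $A$ and $B$ as follows. For every edge $e=\{C,D\}$ of $F$, add two nodes $e_C$ and $e_D$ and the edges $A - e_C - e_D - B$, $C \ra e_C$ and $D \ra e_D$. By the first remark, a separator of $A$ and $B$ contains, for every $e$, both $C$ and $e_C$ for some end $C$ of $e$. Conversely, let $Z$ consist of a vertex cover and, for every $e$, one node $e_C$ with $C$ in the cover. A $Z$-open route from $A$ must follow undirected edges until it meets $Z$. It meets $Z$ before reaching $B$, which is excluded by the second remark. So the size of a minimum separator is the number of edges of $F$ plus the size of a minimum vertex cover.
\end{proof}

Say that two separators of a pair are \emph{linked} if one can be turned into the other by adding or removing one node at a time, so that all the intermediate sets are separators of the pair.

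\begin{lemma}\label{lem:linked}
In a MAMP CG or a CMG, any two separators of a pair are linked.
\end{lemma}

\begin{proof}
By Theorem \ref{the:cmg} or \ref{the:main}, the graph $G$ has a base with exactly one statement $A \ci B | Z^*_{AB}$ per separable pair. Let $N$ consist of the separations $X \ci_G Y | Z$ such that, for all $A \in X$ and $B \in Y$, $Z$ is linked to $Z^*_{AB}$. Since $N$ contains the base, it suffices to show that it is a compositional graphoid.

Symmetry is clear. Consider an instance of any other rule, written as in Section \ref{sec:pre}, with its premises in $N$. Then, $X \ci_G Y \cup W | Z$ holds, as it is the premise or the conclusion. So, for $A \in X$ and $B \in Y \cup W$, all the sets between $Z$ and $(Z \cup Y \cup W) \sm B$ are separators of $A$ and $B$, and they are linked to each other. If the conclusion has $A$ and $B$ on opposite sides, then so does some premise, and both conditioning sets lie in this range. Hence, the conclusion is in $N$.
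\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:inclusion}}]
Only the ``if'' part needs proof. Suppose that the inclusion fails. Then, there are a separation $A \ci_G B | Z$ and a $(Z \cup S)$-open route $\rho$ between $A$ and $B$ in $H$. Choose $A$, $B$, $Z$ and $\rho$ so that $\rho$ has as few edges as possible. Let $Z'$ be a separator of $A$ and $B$ in $G$ that differs from $Z$ in a single node $C$. We claim that $\rho$ is $(Z' \cup S)$-open. Suppose not, and let $Z_0=Z \sm C$.

\begin{description}
\item[Case 1] $C \notin Z$. Then, $C$ occurs in a non-triplex section of $\rho$. Cutting $\rho$ there gives $(Z_0 \cup S)$-open routes from $A$ to $C$ and from $C$ to $B$.

\item[Case 2] $C \in Z$. Then, some triplex section of $\rho$ has $C$ as its only node in $Z \cup S$. The part of $\rho$ from $A$ to an occurrence of $C$ in the first such section is $(Z_0 \cup S)$-open. So is the part from an occurrence of $C$ in the last such section to $B$.
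\end{description}

In either case, both routes are shorter than $\rho$. However, weak transitivity gives $A \ci_G C | Z_0$ or $C \ci_G B | Z_0$. This contradicts the choice of $\rho$ and proves the claim.

The argument can now be repeated with $Z'$ in place of $Z$ and the same $\rho$. By Lemma \ref{lem:linked}, we eventually find that $\rho$ is $(Z_{AB} \cup S)$-open. So $A \ci B | Z_{AB}$ is not in $[I(H)]_L^S$, which contradicts the assumption.
\end{proof}

\end{document}
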